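# Classification Through an Unknown Sensor: A Polynomial-Time Rate and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that sees objects only through a noisy sensor must either know the sensor or compensate with training data. We ask what the second option costs when computation is limited. The sensor is an unknown matrix of any rank with $p$ outputs, the noise is standard Gaussian, and the object distributions are arbitrary subject to a fixed bound on the norm of the noiseless signal. With $n$ samples per class, exhaustive search comes within $O((p\log n/n)^{1/4})$ of the Bayes risk. We construct a polynomial-time rule that attains

$$\varepsilon(n,p)=\min_{j=0,1,2,\dots}\ \max\left\{(p^j/n)^{1/4},\ n^{-j/(6j+2)}\right\}$$

up to an arbitrarily small power of $n$. For $n$ at most polynomial in $p$, we prove that no rule of degree $n^{o(1)}$ in the training samples achieves a better exponent. The rate agrees with that of exhaustive search up to $n=p^2$. It then passes through infinitely many phases, and its exponent tends to $1/6$ instead of $1/4$. The lower bound is unconditional for low-degree rules. For general polynomial-time rules it is evidence, not proof.

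***Index Terms***— Sensing-aware classification, high-dimensional data, Gaussian mixtures, statistical–computational gaps, low-degree polynomials

## 1. INTRODUCTION

Diagnosis from raw scanner measurements is a typical case of classifying an object that is observed only indirectly. Orten, Ishwar, Karl, Saligrama and Pien [1] asked how much knowledge of the sensing mechanism is worth in such problems. They studied a scalar Gaussian object at fixed signal-to-noise ratio (SNR). A known sensing vector makes the Bayes risk attainable in any dimension, while with an unrestricted unknown one no rule beats guessing when $n=o(p)$ [2].

In that model the unknown vector is estimated by a sample mean, so computation plays no role. Realistic objects vary in many ways, and each variation has its own signature in the data. We therefore consider a problem with these ingredients:

- an unknown linear sensor of arbitrary rank;
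- arbitrary unknown object distributions;
- white Gaussian noise of known variance, and a fixed bound on the SNR;
- limited computation.

We find a learning curve $\varepsilon(n,p)$ whose exponent is attained in polynomial time (Theorem 2) and cannot be improved by low-degree rules (Theorem 3).

The class densities here are Gaussian location mixtures. For a fixed number of components the minimax Hellinger rate is $\sqrt{p/n}$ [3], and it was recently attained in polynomial time [4], so that case has no computational gap. For many components, Liu and Li [5] and Diakonikolas and Kane [6] compress moment tensors recursively. The latter obtain density estimates with polynomial time and sample size, but do not determine the optimal polynomial. Known computational barriers concern non-spherical components [7], the recovery of cluster labels [8], or the decomposition of one noiseless overcomplete tensor [9]. To our knowledge, neither matching exponents nor a computational gap was known for the present problem.

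Our rule uses the recursive compression of [5, 6]. The added step removes nearly non-symmetric tensors before any new data are used. Its analysis rests on a stable version of Macaulay's growth bound [10], which we derive from strong subadditivity of quantum entropy. A related dimension count underlies the covers in [11].

Our lower bound uses the low-degree estimation framework [12] and the dual-certificate strategy of [9, 13]. The result of Wein [9] is the closest to it. We must handle all moment orders and sampling noise together. We do so by identifying the certificate with a Taylor series in the mixed parametrization [14] of an exponential family.

Section 2 defines the problem. Section 3 analyzes three scenarios, Section 4 compares their learning curves, and Section 5 concludes.

## 2. PROBLEM DEFINITION

There are two equally likely classes. Under class $i\in\{0,1\}$ the observation is

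$$Y=S+Z,\qquad S=HX,\qquad Z\sim\mathcal N(0,I_p),\qquad \|S\|\le R, \tag{1}$$

where $Z$ is independent of the object $X$ and $R>0$ is fixed and known. If $H$ and the object distributions are unknown, the laws $\mu_0,\mu_1$ of $S$ are arbitrary laws on the ball of radius $R$. We have $n$ independent training samples from each class, with $n,p\ge2$.

Let $\varphi$ be the standard Gaussian density and $q_i$ the density of class $i$. Put $r_i=q_i/\varphi$ and $\eta=q_1/(q_0+q_1)$. A rule $\delta(y)\in[0,1]$, built from the training set, is the probability of deciding class 1. Its expected misclassification probability minus the Bayes risk is denoted by $\mathcal E(\delta)$. For an estimate of the posterior probability we use

$$\mathcal Q(\hat\eta)=\big(\mathbb E[(\hat\eta(Y)-\eta(Y))^2]\big)^{1/2},$$

where $Y$ is a test sample.

Define

$$A_j=(p^j/n)^{1/4},\qquad B_j=n^{-j/(6j+2)},\qquad \varepsilon=\varepsilon(n,p)=\min_{j\ge0}\max(A_j,B_j).$$

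The sequence $A_j$ increases and $B_j$ decreases. If $j_*$ is the largest index with $A_j\le B_j$, then

$$\varepsilon=\min(A_{j_*+1},B_{j_*}). \tag{2}$$

Running times count real arithmetic operations, including Gaussian sampling and eigendecomposition at their usual costs.

A function of the training set and the test point has **degree at most $D$** if it is a sum of square-integrable terms, each involving at most $D$ training samples. Each term may depend arbitrarily on those samples and on the test point. This is the samplewise degree of [15]. Degree one contains the sum of any fixed kernel over the training set, and degree $D$ contains every polynomial of degree $D$ in empirical moments of any order.

We use four published facts.

**(F1)** The von Neumann entropy of the marginals of a density matrix on a tensor product is submodular in the set of factors retained [17].

**(F2)** For $t$ i.i.d. centered symmetric $\ell\times\ell$ matrices with $\|G\|\le L$ and $\|\mathbb EG^2\|\le\sigma^2$, the average has norm at least $x$ with probability at most $2\ell\exp(-tx^2/(2\sigma^2+2Lx/3))$ [18].

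**(F3)** For $v$ uniform on $\{\pm1\}^d$, $\chi_U(v)=\prod_{l\in U}v_l$ and $t\ge2$, one has $\|\sum_Uc_U\chi_U\|_t^2\le\sum_U(t-1)^{|U|}c_U^2$ [19].

**(F4)** For i.i.d. centered $\xi_i$ of variance $\sigma^2$, the quantity $\mathbb E|m^{-1/2}\sum_{i\le m}\xi_i|$ differs from $\sigma\sqrt{2/\pi}$ by at most $\mathbb E|\xi_1|^3/(\sigma^2\sqrt m)$ [20].

Our rules estimate $r_0$ and $r_1$, set $\hat\eta=\hat r_1^+/(\hat r_0^++\hat r_1^+)$ with $0/0=1/2$, and use $\delta=\mathbf 1\{\hat\eta\ge1/2\}$.

**Lemma 1.** *Let $\Delta^2=\sum_i\mathbb E\|\hat r_i-r_i\|^2_{L^2(\varphi)}$. Then $\mathcal E(\delta)\le\Delta$. For every $\gamma>0$, also $\mathcal Q(\hat\eta)^2\le n^\gamma\Delta^2+C_{R,\gamma}/n$.*

*Proof.* We have

$$(r_0+r_1)(\hat\eta-\eta)=\hat\eta(r_0-\hat r_0^+)-(1-\hat\eta)(r_1-\hat r_1^+),$$

so $(r_0+r_1)|\hat\eta-\eta|\le\max_i|\hat r_i-r_i|$. The first claim follows from $\mathcal E(\delta)\le2\mathbb E|\hat\eta-\eta|$.

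The region $r_0\ge n^{-\gamma}$ contributes at most $n^\gamma\Delta^2$ to $\mathcal Q^2$, and so does the larger region $r_0+r_1\ge n^{-\gamma}$. The rest contributes at most the Gaussian measure of $\{r_0<n^{-\gamma}\}$. Jensen's inequality gives $\int r_0^{-t}\varphi\le e^{t(t+1)R^2/2}$. Apply Markov's inequality with $t=1/\gamma$. ■

## 3. ANALYSIS OF CLASSIFICATION RULES

The first two scenarios serve as benchmarks. They follow from a standard convex aggregation argument (compare [21]).

### Scenario 1: Sensor known

**Theorem 1.** *Suppose that $L$ points $s_1,\dots,s_L$ of the ball are given, and that $S$ always lies within $n^{-1/2}$ of one of them. A rule computable in time polynomial in $(L,n,p)$ has $\mathcal E\le C_R(\log(nL)/n)^{1/4}$.*

*Proof.* We may assume that $\log(nL)\le cn$ for a small constant $c$. Fix a class and let $k_l(y)=e^{\langle s_l,y\rangle-\|s_l\|^2/2}$. In $L^2(\varphi)$ we have $\langle k_l,k_{l'}\rangle=e^{\langle s_l,s_{l'}\rangle}$ and $b_l:=\langle r,k_l\rangle=\mathbb Ek_l(Y)$.

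Since $\mathbb Ek_l(Y)^2\le e^{3R^2}$, medians of means give $\max_l|\hat b_l-b_l|\le C_R\sqrt{\log(nL)/n}$ with probability at least $1-1/n$. Let $\hat r=\sum w_lk_l$ minimize $\|\sum w_lk_l\|^2-2\sum w_l\hat b_l$ over probability vectors $w$. Comparison with the mixture obtained by rounding $S$ to the list gives

$$\|\hat r-r\|^2\le C_R/n+4\max_l|\hat b_l-b_l|.$$

The left side never exceeds $4e^{R^2}$, so Lemma 1 finishes the proof. ■

For example, suppose that the object has an amplitude in $[-1,1]$ at one of polynomially many sites. If $H$ is known and its columns have norm at most $R$, a list of polynomial size exists. The excess error is then $O((\log(np)/n)^{1/4})$, in polynomial time.

### Scenario 2: Sensor unknown, computation unlimited

Take the list to be a net of the whole ball, so that $\log L\le C_Rp\log n$. For every model (1), Theorem 1 gives

$$\mathcal E\le C_R(p\log n/n)^{1/4}, \tag{3}$$

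with a running time that is exponential in $p$.

### Scenario 3: Sensor unknown, computation limited

**Theorem 2.** *For every $\gamma\in(0,1/4)$ there is a randomized rule, trained and evaluated in time polynomial in $(n,p)$, such that for all $n,p\ge2$ and every model (1),*

$$\max\{\mathcal E(\delta),\mathcal Q(\hat\eta)\}\le C_{R,\gamma}\,n^{2\gamma}\,\varepsilon(n,p).$$

We first prove the dimension bound that determines the exponent. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

**Lemma 2.** *Let $J\ge1$, and let $\mathcal A$ and $V\subset\mathcal A\otimes(\mathbb R^p)^{\otimes J}$ be Euclidean spaces of dimension at most $m$. Let $P$ symmetrize the last $J+1$ factors of $\mathcal A\otimes(\mathbb R^p)^{\otimes(J+1)}$. If a subspace $E\subset V\otimes\mathbb R^p$ satisfies $\|Px\|^2\ge(1-\gamma)\|x\|^2$ for all $x\in E$, then*

$$\dim E\le(2mp^{\gamma J})^{1+1/J}.$$

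*Proof.* Assume $E\ne0$. The space $PE$ has the same dimension as $E$. Each of its unit vectors has the form $Px/\|Px\|$ for a unit vector $x\in E$, and its inner product with $x$ is $\|Px\|\ge\sqrt{1-\gamma}$. Hence the density matrix $\varrho=\Pi_{PE}/\dim E$ gives mass at least $1-\gamma$ to $V\otimes\mathbb R^p$.

Let $h(l)$ be the entropy of the marginal of $\varrho$ on $\mathcal A$ and the next $l$ factors. Since $\varrho$ is invariant under permutations of the last $J+1$ factors, (F1) shows that $h$ is concave. As $h(0)\ge0$,

$$\log\dim E=h(J+1)\le(1+1/J)\,h(J).$$

The marginal defining $h(J)$ gives mass $1-\gamma'$ to $V$ for some $\gamma'\le\gamma$. Its entropy is at most the Shannon entropy of its diagonal in a basis adapted to $V$. Therefore

$$h(J)\le\log2+(1-\gamma')\log m+\gamma'\log(mp^J)\le\log(2mp^{\gamma J}).\qquad■$$

*Proof of Theorem 2.* We may assume that $n$ is large in terms of $R,\gamma$ and that $\varepsilon<1$. Let $J\ge1$ attain the minimum defining $\varepsilon$, and put

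$$m=\varepsilon^{-2},\qquad \tau=n^{2\gamma}/m,\qquad N=4n^{1+2\gamma}/m^2.$$

The inequalities $A_J,B_J\le\varepsilon$ say that

$$p^J\le n/m^2,\qquad m^{1+1/J}\le n/m^2. \tag{4}$$

Let $K$ be the least integer with $\sum_{k>K}R^{2k}/k!\le1/n$. Then $K=O(\log n/\log\log n)$, so $C^K=n^{o(1)}$ for every constant $C$. Fix one class, with signal law $\mu$ and moment tensors $M_k=\int s^{\otimes k}d\mu$. Split its samples into $K+1$ batches of size $n'=\lfloor n/(K+1)\rfloor$.

*Step 1: unbiased rank-one tensors.* Replace each sample by $w=Y+\mathrm iZ'$, where $Z'$ is fresh standard Gaussian noise. For $\zeta=Z+\mathrm iZ'$ and real symmetric tensors $Q_l$ of order $l$, the variables $\langle Q_l,\zeta^{\otimes l}\rangle$ are orthogonal for different $l$ and have second absolute moment $2^ll!\|Q_l\|^2$.

Expanding $(S+\zeta)^{\otimes k}$ gives $\mathbb Ew^{\otimes k}=M_k$. It also gives, for every real tensor $Q$ of unit norm,

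$$\mathbb E|\langle Q,w^{\otimes k}\rangle|^2\le\sum_{l\le k}\binom kl^22^ll!\,R^{2(k-l)}\le e^{R^2}3^kk!. \tag{5}$$

*Step 2: the recursion.* Set $V_0=\mathbb R$. For $k=1,\dots,K$, put $W_k=V_{k-1}\otimes\mathbb R^p$ and proceed as follows.

1. If $k\le J$, let $E_k=W_k$. Otherwise let $P$ symmetrize the last $J+1$ factors, and let $E_k$ be spanned by the eigenvectors of $\Pi_{W_k}P\Pi_{W_k}$ with eigenvalue at least $1-\gamma$.
2. For each $w$ in batch $k$, form $x=\Pi_{E_k}w^{\otimes k}$ and the real symmetric matrix $G=\operatorname{Re}(xx^{\mathsf T})$. Clip its eigenvalues at $\pm\sigma_k\sqrt{n'}$, where $\sigma_k=e^{R^2/2}6^kk!\sqrt N$. Let $\hat\Gamma_k$ be the average of the clipped matrices.
3. Let $V_k\subset E_k$ be spanned by the eigenvectors of $\hat\Gamma_k$ with eigenvalue at least $2k!\tau$. If $\dim V_k>m$, stop and return $\hat r=1$.

Condition on the earlier batches, and suppose that the procedure has not stopped. Lemma 2 with $\mathcal A=V_{k-1-J}$ and (4) give $\dim E_k\le N$ for $k>J$. For $k\le J$ this follows directly from (4).

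The mean of $G$ is

$$\Gamma_k=\int(\Pi_{E_k}s^{\otimes k})(\Pi_{E_k}s^{\otimes k})^{\mathsf T}d\mu.$$

For a unit vector $u\in E_k$, apply (5) at order $2k$ to $u\otimes u'$ and sum over $u'$ in an orthonormal basis of $E_k$. This gives $\|\mathbb EG^2\|\le Ne^{R^2}9^k(2k)!\le\sigma_k^2$.

Clipping does not increase $G^2$, and it changes $G$ by a matrix between $\pm G^2/(\sigma_k\sqrt{n'})$. The bias is therefore at most $\sigma_k/\sqrt{n'}$. By (F2), except with probability $8n^{-3}$,

$$\|\hat\Gamma_k-\Gamma_k\|\le\frac{21\sigma_k\log n}{\sqrt{n'}}\le k!\,\tau. \tag{6}$$

When (6) holds, $\dim V_k\le\operatorname{tr}\Gamma_k/(k!\tau)\le e^{R^2}/\tau\le m$. Thus, with probability at least $1-1/n$, the procedure does not stop and (6) holds for every $k$. We work on this event, since the losses in the theorem are bounded by one.

*Step 3: approximation error.* For a vector-valued function $u(s)$ define

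$$[u]=\sup_{\|g\|_{L^2(\mu)}\le1}\Big\|\int gu\,d\mu\Big\|=\Big\|\int uu^{\mathsf T}d\mu\Big\|^{1/2}.$$

Applying the definition to each function $gs_l$ and summing the squares shows that $[u\otimes s]\le R[u]$.

Let $e_k=(I-\Pi_{V_k})s^{\otimes k}$ and $F_k=W_k\ominus E_k$. Then

$$e_k=e_{k-1}\otimes s+\Pi_{F_k}s^{\otimes k}+\Pi_{E_k\ominus V_k}s^{\otimes k}.$$

By (6), the last term has seminorm at most $\sqrt{3k!\tau}$. The middle term vanishes for $k\le J$. For $k>J$, the operator $\Omega=\Pi_{W_k}(I-P)\Pi_{W_k}$ preserves $F_k$ and is at least $\gamma$ there. Since $(I-P)s^{\otimes k}=0$,

$$\Omega\,\Pi_{F_k}s^{\otimes k}=-\Pi_{F_k}(I-P)(e_{k-1}\otimes s).$$

Hence $[e_k]\le\theta[e_{k-1}]+\sqrt{3k!\tau}$ with $\theta=R(1+1/\gamma)$. Using $e_0=0$ and $(k-l)!/k!\le1/l!$, we obtain

$$\frac{\|M_k-\Pi_{V_k}M_k\|}{\sqrt{k!}}\le\frac{[e_k]}{\sqrt{k!}}\le\sqrt{3\tau}\sum_{l\ge0}\frac{\theta^l}{\sqrt{l!}}\le C\sqrt\tau. \tag{7}$$

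*Step 4: the density estimate.* For $k\le K$, let $\hat M_k$ be the average of $\operatorname{Re}\Pi_{V_k}w^{\otimes k}$ over the last batch. Set $\hat M_k=0$ for $k>K$. By (5), the total variance of $\hat M_k$ is at most $e^{R^2}3^kk!\,m/n'\le k!\tau$. Together with (7) and the choice of $K$, this gives

$$\mathbb E\sum_{k\ge0}\|\hat M_k-M_k\|^2/k!\le CK\tau. \tag{8}$$

The Hermite tensors are $\mathrm{He}_k(y)=\mathbb E(y+\mathrm iZ')^{\otimes k}$. They satisfy $r=\sum_k\langle M_k,\mathrm{He}_k\rangle/k!$ and

$$\Big\|\sum_k\langle Q_k,\mathrm{He}_k\rangle/k!\Big\|^2_{L^2(\varphi)}\le\sum_k\|Q_k\|^2/k!.$$

Draw standard Gaussian vectors $z_1,\dots,z_n$ and define

$$\hat r(y)=\frac1n\sum_{t\le n}\sum_{k\le K}\frac{\operatorname{Re}\langle\hat M_k,(y+\mathrm iz_t)^{\otimes k}\rangle}{k!}.$$

Its mean over the $z_t$ is $\sum_k\langle\hat M_k,\mathrm{He}_k\rangle/k!$. By Step 1, its variance integrated against $\varphi$ is at most $(2^K/n)\sum_k\|\hat M_k\|^2/k!$. Therefore (8) yields

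$$\mathbb E\|\hat r-r\|^2_{L^2(\varphi)}\le CK\tau\le Cn^{3\gamma}\varepsilon^2,$$

and Lemma 1 gives the stated bounds.

*Step 5: running time.* Store a basis of $V_k$ in the coordinates of $V_{k-1}\otimes\mathbb R^p$. All projections of rank-one tensors are computed from

$$\Pi_{W_k}w^{\otimes k}=(\Pi_{V_{k-1}}w^{\otimes(k-1)})\otimes w.$$

The symmetrizer is needed only on $V_{k-1-J}\otimes(\mathbb R^p)^{\otimes(J+1)}$, where it averages entries whose last $J+1$ indices form the same multiset. By (4), this space has dimension at most $np$, which also bounds the side of every matrix used. ■

We now show that low-degree rules cannot improve this exponent, even when the object distributions are known exactly.

**Theorem 3.** *Fix $R>0$ and $b\ge1$. There are $c>0$ and $n_0$, depending only on $R$ and $b$, with the following property. Let $n_0\le n\le p^b$ and $1\le D\le n^{1/(4b+1)}$. There are fixed object distributions and a random sensor $H$ satisfying (1) for which, with all expectations also taken over $H$:*

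*a) Every $\hat\eta$ of degree at most $D$ has $\mathcal Q(\hat\eta)\ge cD^{-(b+4)/2}\varepsilon(n,p)$.*

*b) Every rule $\delta$ with $\mathbb E(\delta-G)^2\le c$ for some $G$ of degree at most $D$ has $\mathcal E(\delta)\ge cD^{-(b+4)/2}\varepsilon(n,p)$.*

*Proof.* Constants below depend only on $R$ and $b$. Put $j=j_*$. Since $p^j\le n$, we have $j\le b$. For a large constant $C_1$, let

$$d=\min\{p,\lfloor n^{1/(3j+1)}\rfloor\},\qquad m=\Big\lceil C_1D^{j+4}\sqrt{n/d^{j+1}}\Big\rceil,\qquad a=R/\sqrt d.$$

For large $n$ we have $d\ge\frac12n^{1/(3b+1)}\ge D$ and $m\ge2D$. Since $d^{3j+1}\le n$,

$$\max\Big\{\frac{d^j}{m},\ \frac{n}{m^2d^{j+1}}\Big\}\le\frac1{C_1D^{j+4}}. \tag{9}$$

By (2), it suffices to prove both lower bounds with $cm^{-1/2}$ on the right. Fix an even integer $k\ge6b+12$, so that $m=o(d^{k/2})$ as $n\to\infty$.

*Step 1: the model.* Draw $v_1,\dots,v_m$ independently and uniformly from $\{\pm1\}^d$. Let $H=a[I_d,v_1,\dots,v_m]$, padded with $p-d$ zero rows.

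In class 0, the first $d$ coordinates of the object are independent signs and the others vanish. In class 1, the object is drawn in the same way with probability $1/2$. Otherwise it is a uniformly chosen signed basis vector among the last $m$ coordinates. In both classes $\|S\|=R$.

Let $\mathcal U$ be the family of nonempty subsets of $[d]$ of even size, and put

$$\psi_U(y)=\prod_{l\in U}\tanh(ay_l),\qquad T_U=\frac1m\sum_{i\le m}\chi_U(v_i).$$

Because $\varphi(y-av)/q_0(y)=\prod_{l\le d}(1+v_l\tanh(ay_l))$, we have

$$q_1=q_0(1+f/2)\ge q_0/2,\qquad f=\sum_{U\in\mathcal U}T_U\psi_U.$$

The $\psi_U$ are centered and orthogonal in $L^2(q_0)$, with squared norms $\rho^{|U|}$, where $\rho=\int\tanh^2(ay_1)\,q_0$. Since $\rho/a^2\to1$ as $a\to0$, we may assume $R^2/(2d)\le\rho\le2R^2/d$.

Call $U$ *low* if $|U|\le2j$ and *high* otherwise. Set

$$\lambda_U=\begin{cases}1/m,&U\text{ low},\\ n\rho^{|U|}/m^2,&U\text{ high}.\end{cases}$$

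Low moments of a column will be masked by the other columns, and high moments by the sampling noise.

*Step 2: a lower bound on second moments.* Let $g$ be a function of the training set of degree at most $D$. The class 0 samples are independent of everything else, so we condition on them. For $t\in\mathbb R^{\mathcal U}$ define

$$F(t)=\int g(y_1,\dots,y_n)\prod_{i\le n}q_0(y_i)\Big(1+\tfrac12\sum_Ut_U\psi_U(y_i)\Big)dy_i .$$

Every factor integrates to one, so $F$ is a polynomial of degree at most $D$. Also $\mathbb E[g\mid H]=F(T)$.

Given $H$, let $g=\sum_{I\subset[n]}g_I$ be the orthogonal Hoeffding decomposition under $q_1^{\otimes n}$. Since $\int q_0\psi_U=0$,

$$\partial_{U_1}\cdots\partial_{U_r}F(T)=2^{-r}\sum_{i_1,\dots,i_r\text{ distinct}}\int g_{\{i_1,\dots,i_r\}}\prod_{l\le r}(q_0\psi_{U_l})(y_{i_l})\,dy_{i_l}.$$

Apply Cauchy–Schwarz to the sum, Bessel's inequality in $L^2(q_0^{\otimes r})$, and $q_0\le2q_1$. The result is

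$$\frac1{r!}\sum_{U_1,\dots,U_r}\frac{(\partial_{U_1}\cdots\partial_{U_r}F(T))^2}{\prod_l n\rho^{|U_l|}}\le\sum_{|I|=r}\mathbb E[g_I^2\mid H]. \tag{10}$$

For a multi-index $\alpha$ on $\mathcal U$ with $|\alpha|\le D$, let $\alpha'$ be its high part and $\alpha''$ its low part. List $\alpha''$ with multiplicity as $U_1,\dots,U_s$, and define

$$L_\alpha(F)=m^{-|\alpha'|}\,\mathbb E\Big[\partial^{\alpha'}F(T)\prod_{i\le s}\chi_{U_i}(v_i)\Big].$$

Assigning $U_1,\dots,U_s$ to any distinct columns gives the same expectation. These assignments produce $m(m-1)\cdots(m-s+1)/\alpha''!\ge(m/2)^s/\alpha''!$ orthonormal characters of $(v_1,\dots,v_m)$.

Sum (10) over $r$, keep only the high derivatives, and apply Bessel's inequality with these characters. Since $2^{|\alpha|}\alpha!\le(2D)^{|\alpha|}$, we get

$$\mathbb Eg^2\ge\sum_{|\alpha|\le D}\frac{L_\alpha(F)^2}{(2D)^{|\alpha|}\lambda^\alpha}. \tag{11}$$

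*Step 3: mixed parameters.* For small $z\in\mathbb C^{\mathcal U}$ and $v$ uniform on the cube, put

$$\ell_z=\sum_Uz_U\chi_U,\qquad \Phi(z)=\mathbb Ee^{\ell_z(v)},\qquad \pi_U(z)=\frac{\mathbb E[\chi_U(v)e^{\ell_z(v)}]}{\Phi(z)}.$$

Let $w_U(z)=\pi_U(z)$ for low $U$, and $w_U(z)=z_U$ for high $U$. We claim that each $\pi_{U_0}$ has an expansion near zero of the form

$$\pi_{U_0}(z)=\sum_{|\alpha|\ge1}c_\alpha w(z)^\alpha,\qquad |c_\alpha|\le(32D)^{|\alpha|}\ \text{ for }|\alpha|\le D, \tag{12}$$

and that $c_\alpha=0$ unless $\prod_U\chi_U^{\alpha_U}=\chi_{U_0}$.

The $\ell_1$ norm of the Fourier coefficients of a function on the cube is submultiplicative. For $\|z\|_1\le1/4$, the function $e^{\ell_z}-1-\ell_z$ therefore has norm at most $\|z\|_1^2$. It follows that

$$\|w(z)-z\|_1\le\|\pi(z)-z\|_1\le2\|z\|_1^2.$$

By Cauchy's estimate, $w(z)-z$ is $\frac12$-Lipschitz on $\|z\|_1\le1/16$. The contraction principle gives a holomorphic inverse $z(w)$ on $\|w\|_1\le1/32$, and there $|\pi_{U_0}(z(w))|\le1$.

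Now apply Cauchy's estimate on the polydisc of radius $1/(32D)$ in the variables occurring in $\alpha$, with the other variables set to zero. This proves (12). Finally, for any $u$ in the cube, multiplying every $z_U$ by $\chi_U(u)$ multiplies $\pi_U$ and $w_U$ by $\chi_U(u)$. This proves the vanishing statement.

*Step 4: the certificate.* For $F_z(t)=e^{m\langle z,t\rangle}$ we have $F_z(T)=\prod_ie^{\ell_z(v_i)}$. Independence of the columns gives

$$L_\alpha(F_z)=w(z)^\alpha\Phi(z)^m,\qquad \mathbb E[F_z(T)T_{U_0}]=\pi_{U_0}(z)\Phi(z)^m.$$

Insert (12) and compare Taylor coefficients in $z$ up to order $D$. Terms with $|\alpha|>D$ do not contribute, because $w(0)=0$. For every polynomial $F$ of degree at most $D$ we obtain

$$\mathbb E[F(T)T_{U_0}]=\sum_{1\le|\alpha|\le D}c_\alpha L_\alpha(F).$$

By (11) and Cauchy–Schwarz,

$$|\mathbb E[gT_{U_0}]|\le\kappa_{U_0}(\mathbb Eg^2)^{1/2},\qquad \kappa_{U_0}^2=\sum_{r=1}^D(2^{11}D^3)^r\,\mathbb E[\chi_{U_0}(v)\Lambda(v)^r], \tag{13}$$

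where $\Lambda=\sum_U\lambda_U\chi_U$. Here we used that every $\lambda^\alpha$ with $|\alpha|=r$ and $c_\alpha\ne0$ occurs among the nonnegative terms of $\mathbb E[\chi_{U_0}\Lambda^r]$. Inequality (13) persists after averaging over the class 0 samples.

High sets have size at least $2j+2$. By (F3), $D\le d$ and (9),

$$\|\Lambda\|_{2D}^2\le\frac{e(2Dd)^{2j}}{m^2}+\frac{n^2}{m^4}\sum_{l\ge2j+2}\frac{(2Dd\rho^2)^l}{l!}\le\frac{C}{C_1^2D^6}.$$

Choose $C_1$ so that $2^{11}D^3\|\Lambda\|_{2D}\le1/2$. Cauchy–Schwarz then gives

$$\sum_{|U|=k}\kappa_U^2\le\Big\|\sum_{|U|=k}\chi_U\Big\|_2\sum_{r\ge1}2^{-r}=\binom dk^{1/2}. \tag{14}$$

*Step 5: a component that low-degree functions miss.* Let $f_\star=\sum_{|U|=k}T_U\psi_U$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(q_0)$ in the test point, and $\|G\|^2=\mathbb E\langle G,G\rangle$. Since $\mathbb ET_U^2=1/m$,

$$cm^{-1/2}\le\|f_\star\|\le\|f\|\le Cm^{-1/2}. \tag{15}$$

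If $G$ has degree at most $D$, so does each $\langle G,\psi_U\rangle$. By (13), (14) and Bessel's inequality,

$$|\mathbb E\langle G,f_\star\rangle|\le\binom dk^{1/4}\rho^{k/2}\|G\|\le Cd^{-k/4}\|G\|=o(m^{-1/2})\|G\|. \tag{16}$$

For fixed $y$, both $f(y)$ and $(f-f_\star)(y)$ are averages of $m$ i.i.d. centered variables. By (F3), these variables have $L^4$ norm at most

$$\beta(y)=\prod_{l\le d}\big(1+3\tanh^2(ay_l)\big)^{1/2},\qquad\text{where}\quad\int\beta^4q_0\le(1+15\rho)^d\le C. \tag{17}$$

*Step 6: proof of a).* Put $G=4(2\hat\eta-1)$. By (16),

$$\|f_\star\|^2=\mathbb E\langle f,f_\star\rangle\le\|f-G\|\,\|f_\star\|+o(m^{-1/2})(\|f\|+\|f-G\|).$$

With (15), this gives $\|f-G\|\ge cm^{-1/2}$.

Since $2\eta-1=f/(4+f)$ and $f\ge-1$, we have $|4(2\eta-1)-f|\le f^2/3$. By (17), $\|f^2\|\le C/m$. For $C_1$ large it follows that $\|\hat\eta-\eta\|\ge cm^{-1/2}$. The test density is at least $q_0/2$, which proves a).

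*Step 7: proof of b).* Let $\sigma^2(y)=\sum_{U\in\mathcal U}\psi_U(y)^2$ and $\sigma_\star^2(y)=\sum_{|U|=k}\psi_U(y)^2$. The variances of $\sqrt m f(y)$ and $\sqrt m(f-f_\star)(y)$ are $\sigma^2$ and $\sigma^2-\sigma_\star^2$.

The error in (F4) is also at most the standard deviation. For each of these two variables it is therefore at most $\beta(y)m^{-1/6}$. Consequently,

$$\sqrt m\;\mathbb E\int(|f|-|f-f_\star|)\,q_0\ge\sqrt{\frac2\pi}\int\frac{\sigma_\star^2}{2\sigma}\,q_0-Cm^{-1/6}.$$

Cauchy–Schwarz and $\sigma_\star\le\sigma\le\beta$ give

$$\int\frac{\sigma_\star^2}{\sigma}\,q_0\ge\frac{(\int\sigma_\star^2q_0)^2}{\int\beta^3q_0}\ge c,$$

because $\int\sigma_\star^2q_0=\binom dk\rho^k\ge c$. For $C_1$ large, we conclude that $\mathbb E\int(|f|-|f-f_\star|)q_0\ge c_2m^{-1/2}$ with $c_2>0$.

The misclassification probability of $\delta$ is $\frac12-\frac18\langle2\delta-1,f\rangle$. Since $|2\delta-1|\le1$ and $\langle1,f_\star\rangle=0$,

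$$8\mathcal E(\delta)\ge c_2m^{-1/2}-2\,\mathbb E\langle\delta,f_\star\rangle.$$

By (15) and (16),

$$\mathbb E\langle\delta,f_\star\rangle\le\big(C\|\delta-G\|+o(1)\|G\|\big)m^{-1/2}.$$

This is at most $c_2m^{-1/2}/4$ when the constant in the hypothesis is small and $n_0$ is large. This proves b). ■

## 4. LEARNING CURVES

Formula (2) gives the following first phases.

| Training size | $\varepsilon(n,p)$ |
|---|---|
| $n\le p$ | $1$ |
| $p\le n\le p^2$ | $(p/n)^{1/4}$ |
| $p^2\le n\le p^4$ | $n^{-1/8}$ |
| $p^4\le n\le p^{14/3}$ | $(p^2/n)^{1/4}$ |
| $p^{14/3}\le n\le p^7$ | $n^{-1/7}$ |
| $p^7\le n\le p^{15/2}$ | $(p^3/n)^{1/4}$ |
| $p^{15/2}\le n\le p^{10}$ | $n^{-3/20}$ |

In general the transitions occur at $n=p^{3j+1}$ and $n=p^{3j+1+2/(j+2)}$ for $j\ge0$. For $n\ge p$ the rate lies between $n^{-1/6}$ and $(p/n)^{1/6}$, and it equals the latter at every $n=p^{3j+1}$.

For $n=p^b$ with $1\le b\le2$, the polynomial-time rule matches the exponent in (3). For every $b>2$, Theorem 3 places low-degree rules a polynomial factor behind exhaustive search. At $n=p^4$, for instance, the guarantees of the three scenarios are $p^{-1}$, $p^{-3/4}$ and $p^{-1/2}$, up to arbitrarily small powers of $p$.

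The two proofs explain why they meet. Accuracy $\varepsilon$ requires resolving about $m=\varepsilon^{-2}$ signatures of weight $1/m$. A spectral step that finds them in a space of dimension $N$ uses about $m^2N$ samples. If the signatures are spread over $d=m^{1/j}$ coordinates, their moments up to order $2j$ mask one another, and the search moves to dimension $d^{j+1}=m^{1+1/j}$. Lemma 2 shows that no arrangement forces substantially faster growth.

## 5. CONCLUSIONS

For an unknown sensor of arbitrary rank, with standard Gaussian noise and bounded signals, we gave a polynomial-time classifier and a low-degree lower bound with the same exponent at every polynomial sample size. Ignorance of the sensor thus carries a computational cost, at least for low-degree rules, that the scalar model of [1] cannot show. This cost appears once $n$ exceeds $p^2$ by a polynomial factor, and it persists when the object distributions are known.

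Three limitations remain. Theorem 3 does not exclude every polynomial-time rule, and low-degree predictions have known exceptions [16]. We do not claim that the rule of Theorem 2 itself has low degree. Finally, we hold the SNR bound fixed but not the Bayes risk, which is close to $1/2$ in the hard examples, so margin assumptions could change the rates.
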